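# Quantum training of non-convex machine-learning models: an efficient algorithm and a cryptographic barrier

Claude

*Autonomous unpublished manuscript*

**A quantum computer can take one gradient step on $n$ amplitude-encoded weights in time $\mathrm{polylog}(n)$, but repeating the step multiplies the cost each time. Carleman linearization avoids this growth for sparse, dissipative models. We ask whether a general polynomial loss can be trained efficiently, if any approximate stationary point no worse than the initial point is accepted. We prove that it can whenever the coefficient matrix of the loss is positive semidefinite, as in polynomial least squares with complex weights. The algorithm needs no sparsity, dissipation, convexity or stability. We also prove that without positivity the task is intractable, already for quartic losses. Gradient descent trains our hard instances in $\mathrm{polylog}(n)$ iterations, yet every quantum algorithm needs $2^{(\log n)^{\Omega(1)}}$ queries to report even a few trained weights. The barrier is therefore a property of the training problem, and no change of optimizer removes it.**

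Quantum gradient descent was proposed by Rebentrost *et al.* [1]. Each iteration consumes several copies of the current weight state, so the cost is exponential in the number of iterations. Kerenidis and Prakash [2] stressed that the cost ought to be polynomial, and achieved this for affine gradients. Liu *et al.* [3] treated non-linear training by adapting the Carleman algorithm of Ref. [4]. Their method needs a sparse model whose training dynamics is fully or almost dissipative. They asked for better criteria and for speedups beyond dissipation, with the aim of training general large-scale models.

Later work has enlarged the range in which Carleman linearization converges [5, 6] and has treated non-linear systems driven by noise [7]. There are also lower bounds for strongly non-linear or chaotic dynamics [4, 8, 9]. Those bounds concern the exact trajectory and rest on its sensitivity to small perturbations. Training does not need the exact trajectory, and a classical computer with rounding errors does not produce it either. To our knowledge, it has remained open whether a quantum computer can efficiently find *some* trained model.

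In this work, we answer this question in both directions. Our algorithm uses many bosons as a mean field, as proposed by Lloyd *et al.* [10], and we analyse a single step by Hepp's method [11, 12]. Hernández, Ranard and Riedel [13] showed that noise can extend the classical limit far beyond the time at which instabilities normally destroy it. The new ingredient here is a result of this kind with no dependence on the number of modes.

Our lower bound shows that every trained point of a certain loss either breaks the quantum lightning scheme of Shmueli and Zhandry [14, 15] or solves a hard Brouwer fixed-point problem [16–18]. Section I states the results informally, and Section II explains the ideas. Formal statements and full proofs are in the supplemental material.

## I. Theorems

We consider weights $\theta\in\mathbb C^n$, write $\Theta=(1,\theta)$, and study losses
$$
\mathcal L(\theta)=\langle\Theta^{\otimes q},A\,\Theta^{\otimes q}\rangle ,\qquad A=A^\dagger,\quad \|A\|\le1, \tag{1}
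$$
with $q$ fixed. Training starts at $\theta=0$. A point is *$\epsilon$-trained* if
$$
\mathcal L(\theta)\le\mathcal L(0)+\epsilon\qquad\text{and}\qquad\|\nabla\mathcal L(\theta)\|\le\epsilon . \tag{2}
$$
We normalize the weights so that the first condition implies $\|\theta\|\le1$. Gradient descent then reaches an $\epsilon$-trained point in $O(\epsilon^{-2})$ iterations, for every $n$.

**Theorem 1 (Informal).** *If $A\succeq0$, a quantum computer can run $T$ iterations of (stochastic) gradient descent with learning rate $\eta$, making an error $O(\eta^2)$ in each, in time $\mathrm{poly}(T,1/\eta,\log n)$. It finds an $\epsilon$-trained point in time $\mathrm{poly}(1/\epsilon,\log n)$.*

**Theorem 2 (Informal).** *For general $A$, every quantum algorithm that reports $\mathrm{polylog}(n)$ specified weights of some $\epsilon$-trained point needs $2^{(\log n)^{\Omega(1)}}$ queries. This holds for $q=2$, sparse $A$ and $\epsilon=1/\mathrm{polylog}(n)$, with real or complex weights. Under standard hardness assumptions, the problem remains intractable when $A$ is given by an explicit circuit.*

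The condition $A\succeq0$ says that $\mathcal L(\theta)=\|F\Theta^{\otimes q}\|^2$ is a least-squares loss with polynomial residuals. Low-rank matrix and tensor completion have this form, as do bounded-depth networks with polynomial activations. Such losses are generally non-convex, and nearby trajectories may separate exponentially. Already the case $q=1$ contains the BQP-hard linear systems problem [19], so Theorem 1 is not expected to have a classical analogue.

The algorithm behind Theorem 1 is the following.

- Store the weights as a coherent state of amplitude $\sqrt N\theta$ in $n$ bosonic modes. The scale $N$ is polynomial and independent of $n$, so a list of the occupied modes fits in $\mathrm{poly}(N)\log n$ qubits.
- In each iteration, let the residuals drive a fresh set of modes for a short time, and discard those modes. The back-action on the weights is a gradient step.
- After each iteration, discard a small fraction of the photons.
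- At the end, extract copies of the normalized state $|\Theta\rangle$.

## II. Linearizing around the current weights

Carleman linearization expands once, around a fixed point in weight space. We instead expand around the current weights, which appear only in the analysis. Quantum fluctuations around them evolve linearly, and unstable directions amplify these fluctuations.

In a bosonic system, this amplification comes only from pair creation. The matrix describing pair creation has bounded *Frobenius* norm, so only polynomially many modes are noticeably amplified in any one step. We imagine measuring the discarded photons in these modes and moving the expansion point accordingly. This does not change the average state, but it turns the growing quantum fluctuation into a small classical perturbation of the weights.

The lower bound uses an operation that Theorem 1 does not supply: contracting one trainable vector with another, as a dense or normalization layer does. With contractions, a model can repeatedly discard part of a superposition and renormalize the rest. We use this to narrow a superposition of unclonable states down to a few of them. The tensor square of the result then contains two copies of the same unclonable state.

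The difficulty is that the narrowing must succeed under every small perturbation. A continuous rule for choosing what to discard has points where it is undecided. We choose the rule so that finding such a point means finding a Brouwer fixed point.

## III. Conclusion and outlook

Dissipation is not necessary for efficient quantum training, and efficient individual gradient steps are not sufficient. Positivity of $A$ is a sufficient condition that can be read off from the form of the loss, without knowing any Hessian along the trajectory.

The results have limits. Theorem 1 assumes efficient access to the coefficients and polynomially bounded Euclidean norms before normalization. Its running time is a polynomial of high degree. Its perturbations can be complex even for real data, and it follows a perturbed run, which may be far from the exact one.

Theorem 2 is a worst-case statement and leaves room for polynomial speedups. It does not contradict Ref. [3], because contractions do not give sparse update rules in their sense. Which practical architectures with contractions can be trained efficiently remains open.

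# Supplemental material

## I. Setting and theorems

We identify $\mathbb C^n$ with $\mathbb R^{2n}$, and $\nabla$ is the Euclidean gradient. The letter $C$ denotes constants that depend at most on $q$ and may change from line to line.

A matrix is *block-encoded* if we can apply a unitary having it as a corner block, together with the inverse and controlled versions. Costs count these applications and all other gates. We use the following standard constructions [20]:

- block-encodings of sparse matrices, products and linear combinations;
- Hamiltonian simulation and oblivious amplitude amplification;
- block-encodings of $p(A)$, for Hermitian $A$ and real polynomials with $|p|\le1/2$ on $[-1,1]$.

Call the loss (1) *$\epsilon$-confined* if $\mathcal L(\theta)\le\mathcal L(0)+\epsilon$ implies $\|\theta\|\le1$.

**Training problem.** Given an $\epsilon$-confined loss, with $0<\epsilon<1$, and an integer $r$, output the first $r$ coordinates of some $\epsilon$-trained point, each to accuracy $\epsilon$, with probability at least $2/3$.

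**Theorem I.1 (Gradient descent).** *There are constants $\eta_0,C_0>0$, depending only on $q$, with the following property. Let $\mathcal L_t(\theta)=\|F_t\Theta^{\otimes q}\|^2$ for $0\le t<T$, where each $F_t$ is block-encoded and has $n'$ rows. For $0<\eta\le\eta_0$, call a sequence with $\theta(0)=0$ and*
$$
\|\theta(t+1)-\theta(t)+\eta\nabla\mathcal L_t(\theta(t))\|\le C_0\eta^2
$$
*a run. Suppose that all runs stay in the unit ball up to time $T$.*

*Then, for every $R$ and $\epsilon$, there are a distribution on runs and a quantum algorithm of cost $\mathrm{poly}(T,1/\eta,R,1/\epsilon,\log nn')$ such that the algorithm, stopped at any $t\le T$, outputs a state within trace distance $\epsilon$ of*
$$
\mathbb E\big[\,|\Theta(t)\rangle\langle\Theta(t)|^{\otimes R}\,\big].
$$

Different $F_t$ describe mini-batches drawn in advance. An efficiently preparable non-zero starting point can be absorbed into the $F_t$.

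**Theorem I.2 (Positive losses).** *For block-encoded $A\succeq0$, the training problem can be solved at cost $\mathrm{poly}(r,1/\epsilon,\log n)$.*

**Theorem I.3 (General losses).** *There are families of instances of the training problem, indexed by $\lambda$, in which $q=2$ and $\log n$, $r$, $1/\epsilon$ and the sparsity of $A$ are at most $\mathrm{poly}(\lambda)$, such that the following hold for both real and complex weights.*

*(a) Any quantum algorithm needs $2^{\Omega(\lambda)}$ queries to the positions and values of the non-zero entries of $A$.*

*(b) Assume sub-exponentially secure indistinguishability obfuscation and one-way functions, and learning with errors with a sub-exponential noise-modulus ratio, all against non-uniform quantum adversaries. If a quantum polynomial-time algorithm solves the problem when $A$ is given by classical circuits, then all of PPAD is solvable in quantum polynomial time.*

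Sparse access yields a block-encoding, so (a) also applies to the input model of Theorem I.2. The next two sections are independent, and their notation is local.

## II. Efficient quantum algorithms for non-dissipative dynamics

We prove a more general statement about Hamiltonian flows. Let $z=(\theta,c)\in\mathbb C^d$ and
$$
h(z)=\sum_{i,j=0}^{q}\langle z^{\otimes i},B_{ij}z^{\otimes j}\rangle,\qquad B_{ji}=B_{ij}^\dagger .
$$
The $B_{ij}$ are block-encoded. We require their norms to be below a constant so small that solutions of $i\dot z=\partial h/\partial\bar z$ starting in the unit ball have norm at most $2$ up to time $1$. The *Hamiltonian step* $G$ maps $\theta$ to the first component of $z(1)$, where $z(0)=(\theta,0)$.

**Theorem II.1.** *Let $G_0,\dots,G_{T-1}$ be Hamiltonian steps and $0<\zeta<1$. Call a sequence with $\theta(0)=0$ and $\|\theta(t+1)-G_t(\theta(t))\|\le\zeta$ a $\zeta$-orbit. If all $\zeta$-orbits stay in the unit ball, the conclusion of Theorem I.1 holds with $\zeta$-orbits in place of runs, at cost $\mathrm{poly}(T,1/\zeta,R,1/\epsilon,\log d)$.*

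This also covers non-linear Schrödinger equations with such coefficients, including chaotic ones.

### A. Algorithm description

Take $d$ bosonic modes with annihilation operators $a_1,\dots,a_d$ and total photon number $\mathcal N$. For $B:(\mathbb C^d)^{\otimes j}\to(\mathbb C^d)^{\otimes i}$, put
$$
\widehat B=\sum B_{k_1\dots k_i,\,l_1\dots l_j}\,a^\dagger_{k_1}\cdots a^\dagger_{k_i}a_{l_1}\cdots a_{l_j}.
$$
On the $m$-photon sector, $\widehat B$ applies $B$ to $j$ particles, symmetrizes, and multiplies by $\sqrt{m!(m-j+i)!}/(m-j)!$. Hence it changes the photon number by $i-j$, and
$$
\|\widehat B\,\mathbf 1(\mathcal N=m)\|\le\|B\|\,(m+i)^{(i+j)/2}. \tag{II.1}
$$

For a large integer $N$, define
$$
H=\sum_{i,j}N^{1-(i+j)/2}\widehat B_{ij},\qquad P=\mathbf 1(\mathcal N\le N^3),\qquad W=e^{-iPHP}.
$$
Let $D(z)$ be the displacement with $D(z)^\dagger aD(z)=a+\sqrt Nz$. *Loss $\gamma$* is the channel that mixes each mode with a vacuum mode on a beam splitter of transmissivity $1-\gamma$ and discards the second output.

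The algorithm starts with the $n$ weight modes in the vacuum. In step $t$ it appends $d-n$ vacuum modes, applies the unitary $W$ belonging to $G_t$, discards the appended modes, and applies loss $\gamma=\zeta/4$. It never holds more than $N^3$ photons.

### B. Linearization and error bounds

**Lemma II.2.** *Let $z(s)$ solve the classical equation with $\|z(0)\|\le1$. There are a phase $\varphi$ and a unitary $U$ with $U^\dagger aU=Xa+Ya^\dagger$ for matrices $X,Y$, such that every unit vector $\chi$ with mean photon number $\nu$ satisfies*
$$
\langle U\chi,\mathcal NU\chi\rangle\le C(\nu+1),
$$
$$
\|WD(z(0))\chi-e^{i\varphi}D(z(1))U\chi\|\le C(1+\sqrt\nu)\,N^{-1/8}. \tag{II.2}
$$
*The vector $\chi$ may be entangled with a reference system.*

*Proof.* Substituting $a+\sqrt Nz$ for $a$ gives
$$
D(z)^\dagger HD(z)=Nh(z)+\sqrt N\Big(a^\dagger\!\cdot\frac{\partial h}{\partial\bar z}+\text{h.c.}\Big)+H_2(z)+\sum_{e=3}^{2q}N^{1-e/2}H_e(z).
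$$
Each $H_e(z)$ is a sum of boundedly many operators $\widehat B$ of degree $e$. Their coefficients are contractions of the $B_{ij}$ with copies of $z$, so they have norm at most $C$ when $\|z\|\le2$.

Let $U(s)$ be the propagator of the quadratic Hamiltonian $H_2(z(s))$, and put $U=U(1)$. It acts linearly on $a$ and $a^\dagger$, and it preserves the vectors for which all moments of $\mathcal N$ are finite.

Only the terms of $H_2$ that change $\mathcal N$ by two fail to commute with $\mathcal N$. By (II.1),
$$
\pm i[H_2,(\mathcal N+1)^k]\le C_k(\mathcal N+1)^k .
$$
Grönwall's inequality then gives, for $s\le1$ and a new constant $C_k$,
$$
\|(\mathcal N+1)^{k/2}U(s)\chi\|\le C_k\|(\mathcal N+1)^{k/2}\chi\|. \tag{II.3}
$$
The case $k=1$ is the first claim.

The part of $\chi$ with more than $N^{1/4}$ photons has norm at most $\sqrt\nu N^{-1/8}$, and contributes at most twice this to (II.2). Let $\chi'$ be the remaining part, and put
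$$
\psi(s)=e^{i\varphi(s)}D(z(s))U(s)\chi' .
$$
In $i\dot\psi-H\psi$, the classical equation cancels the linear terms, the equation for $U(s)$ cancels $H_2$, and a suitable $\varphi(s)$ cancels the scalar terms. By (II.1) and (II.3),
$$
\|i\dot\psi-H\psi\|\le C\sum_{e=3}^{2q}N^{1-e/2}N^{e/8}\le CN^{-1/8}.
$$

The operator $H-PHP$ vanishes on sectors with $m\le N^3-q$. On every sector it has norm at most $CN(1+m/N)^q$, and it changes $m$ by at most $q$. Therefore
$$
\|(H-PHP)\psi\|\le CN^{-1}\|(1+\mathcal N/N)^{q+1}\psi\|\le CN^{-1}.
$$
For the last inequality, note that $D(z)^\dagger(1+\mathcal N/N)D(z)$ has norm at most $C(1+m/N)$ on sector $m$ and changes $m$ by at most one, and apply (II.3) to $\chi'$. Duhamel's formula for $W$ now gives (II.2). ∎

The first bound alone would let the photon number of the fluctuations grow like $C^T$. The next lemma prevents this.

### C. Removing the unstable fluctuations

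**Lemma II.3.** *Let $\chi$ be a state with mean photon number $\nu$. Apply $U$, discard the appended modes, and apply loss $\gamma$. The result is a mixture $\mathbb E[D(\xi)\chi_\xi D(\xi)^\dagger]$ over random $\xi\in\mathbb C^n$, in which $\nu'=\mathbb E\operatorname{tr}(\mathcal N\chi_\xi)$ satisfies*
$$
\sqrt{\nu'}\le\Big(1+\frac2T\Big)\sqrt\nu+\frac{CT}{\sqrt\gamma},\qquad N\,\mathbb E\|\xi\|^2\le C(\nu+\nu'+1). \tag{II.4}
$$

*Proof.* Keep only the $n$ rows of $X$ and $Y$ that belong to weight modes. The commutation relations give $XX^\dagger-YY^\dagger=I$. Lemma II.2 applied to the vacuum gives $\|Y\|_F^2\le C$.

Loss commutes with unitary changes of the mode basis, so we may assume that $YY^\dagger$ is diagonal. Call a mode *active* if its diagonal entry exceeds $T^{-2}$. There are at most $CT^2$ active modes.

Let $Q$ project onto the inactive modes. Then $\|QY\|^2\le T^{-2}$ and $\|QX\|^2\le1+T^{-2}$. After purifying $\chi$, we have
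$$
\sum_i\|(QXa)_i\chi\|^2\le(1+T^{-2})\nu,\qquad \sum_i\|(QYa^\dagger)_i\chi\|^2\le\|Y\|_F^2+T^{-2}\nu .
$$
By the triangle inequality, the inactive modes hold at most $((1+2/T)\sqrt\nu+C)^2$ photons on average after $U$. Loss does not increase this number.

For an active mode $a$, with vacuum input $e$, the beam splitter produces
$$
a_{\rm out}=\sqrt{1-\gamma}\,a+\sqrt\gamma\,e,\qquad a_{\rm lost}=-\sqrt\gamma\,a+\sqrt{1-\gamma}\,e .
$$
Put $s=\sqrt{(1-\gamma)/\gamma}$. Then $a_{\rm out}+s\,a_{\rm lost}=e/\sqrt\gamma$ annihilates the joint state.

Measure the lost mode with the coherent-state measurement $|\beta\rangle\langle\beta|\,d^2\beta/\pi$. Averaging $\beta$ and $|\beta|^2$ against this measurement gives the operators $a_{\rm lost}$ and $a_{\rm lost}^\dagger a_{\rm lost}+1$. Hence
$$
\mathbb E\big\langle(a_{\rm out}+s\beta)^\dagger(a_{\rm out}+s\beta)\big\rangle=s^2\le1/\gamma ,
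$$
whatever the input state was.

Do this for all active modes. Set $\sqrt N\xi=-s\beta$ on them, and $\xi=0$ on the others. Let $\sigma_\xi$ be the conditional state of the weight modes, and put $\chi_\xi=D(\xi)^\dagger\sigma_\xi D(\xi)$. Measuring discarded modes does not change the average state, so this is the required mixture.

Each active mode contributes at most $1/\gamma$ to $\nu'$, and the inactive contribution is unchanged. This proves the first bound. The second follows from
$$
N\|\xi\|^2\le2\operatorname{tr}(\mathcal N\sigma_\xi)+2\operatorname{tr}(\mathcal N\chi_\xi)
$$
and Lemma II.2. ∎

The algorithm does not perform this measurement and does not need to know the active modes.

We now iterate. Start with $\theta(0)=0$ and with $\chi(0)$ the vacuum. Given $(\theta(t),\chi(t))$, apply the two lemmas with $z(0)=(\theta(t),0)$. Loss multiplies a displacement by $\sqrt{1-\gamma}$, so we define
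$$
\theta(t+1)=\sqrt{1-\gamma}\,G_t(\theta(t))+\xi,\qquad\chi(t+1)=\chi_\xi .
$$
Abandon the branch if $\|\xi\|>\zeta/2$. Since $\|G_t(\theta(t))\|\le2$ and $\gamma=\zeta/4$, each surviving branch is a $\zeta$-orbit. It therefore stays in the unit ball, and the lemmas continue to apply.

Let $\nu_t$ be the expectation of $\operatorname{tr}(\mathcal N\chi(t))$, counting abandoned branches as zero. Minkowski's inequality and (II.4) give
$$
\sqrt{\nu_{t+1}}\le(1+2/T)\sqrt{\nu_t}+CT/\sqrt\gamma,\qquad\text{so}\qquad\nu_t\le CT^4/\zeta\quad(t\le T).
$$
By Markov's inequality, each step abandons probability at most $CT^4/(N\zeta^3)$.

Quantum channels contract the trace norm, so the errors (II.2) of different steps add. The actual state at time $t$ thus differs from the mixture of $D(\theta(t))\chi(t)D(\theta(t))^\dagger$ over surviving branches by at most
$$
CT^3\zeta^{-1/2}N^{-1/8}+CT^5\zeta^{-3}N^{-1} \tag{II.5}
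$$
in trace norm. To obtain a distribution on complete $\zeta$-orbits, continue each abandoned branch exactly from its last retained point. This only changes the constant in (II.5).

### D. Implementation and recovery of the weights

Encode a Fock basis state by the sorted list of its at most $N^3$ mode labels, using a separate list for each group of modes that is later discarded. The map
$$
\mathsf a=\sum_i|i\rangle\otimes a_i
$$
is then $\mathrm{poly}(N)$-sparse, with efficiently computable entries. The operator $\widehat B$ consists of $j$ applications of $\mathsf a$, then $B$ on the extracted labels, then $i$ applications of $\mathsf a^\dagger$. Hence $PHP$ has a block-encoding with normalization $\mathrm{poly}(N)$. So does the generator of the beam splitter, which conserves the total photon number. Hamiltonian simulation implements each step to error $O(\epsilon/T)$ at cost $\mathrm{poly}(N,\log d,\log(T/\epsilon))$.

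To read out, apply loss with transmissivity $\kappa/N$, where $\kappa=C(R+1/\epsilon)$. The fluctuations now hold at most $\kappa\nu_t/N$ photons on average. Up to trace distance $O(\sqrt{\kappa\nu_t/N})$, we may replace them by the vacuum, which leaves a coherent state of amplitude $\sqrt\kappa\,\theta(t)$ in each branch.

Append one mode of amplitude $\sqrt\kappa$ and measure the total photon number $m$. In every branch, $m$ is Poisson with mean at least $\kappa$, so $m\ge R$ except with probability $\epsilon/4$. All $m$ photons occupy the mode $|\Theta(t)\rangle$. On this sector $\mathsf a/\sqrt m$ is an isometry that splits off one copy of $|\Theta(t)\rangle$. Apply such isometries $R$ times, using oblivious amplitude amplification.

A sufficiently large $N=\mathrm{poly}(T,1/\zeta,R,1/\epsilon)$ makes the total error at most $\epsilon$. This proves Theorem II.1. ∎

### E. Gradient descent as a Hamiltonian step

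*Proof of Theorem I.1.* Put $\Phi(\theta)=F_t\Theta^{\otimes q}$ and $\tau=2\sqrt\eta$, and take
$$
h(\theta,c)=i\tau\big(\langle c,\Phi(\theta)\rangle-\langle\Phi(\theta),c\rangle\big).
$$
Its coefficients are sums of boundedly many blocks of $F_t$ and $F_t^\dagger$, multiplied by $\pm i\tau$. They are admissible for small $\eta$.

The flow is $\dot c=\tau\Phi(\theta)$ and $\dot\theta=-\tau\Phi'(\theta)^\dagger c$, where $\Phi'$ is the Jacobian. Starting from $c=0$, the weights move by $O(\tau^2)$, so $c(s)=s\tau\Phi(\theta)+O(\tau^3)$. Since $\nabla\mathcal L_t=2\Phi'^\dagger\Phi$, we get
$$
G_t(\theta)=\theta-\tfrac12\tau^2\Phi'(\theta)^\dagger\Phi(\theta)+O(\tau^4)=\theta-\eta\nabla\mathcal L_t(\theta)+O(\eta^2)
$$
on the unit ball. Take $\zeta=\eta^2$. For a suitable $C_0$, induction on $t$ shows that every $\zeta$-orbit is a run and stays in the unit ball. Theorem II.1 applies. ∎

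*Proof of Theorem I.2.* Approximate $\frac14\sqrt{\max(x,0)}$ uniformly on $[-1,1]$ by a polynomial $p$ of degree $\mathrm{poly}(1/\eta)$. This gives a block-encoded $F$ with $\|16F^\dagger F-A\|\le\eta$. Apply Theorem I.1 with $F_t=F$ and learning rate $16\eta$.

While a run is in the unit ball, it satisfies $\theta(t+1)=\theta(t)-\eta\nabla\mathcal L(\theta(t))+O(\eta^2)$. Hence
$$
\mathcal L(\theta(t+1))\le\mathcal L(\theta(t))-\eta\|\nabla\mathcal L(\theta(t))\|^2+C\eta^2 .
$$
Take $T=\lceil20/(\eta\epsilon^2)\rceil$, with $\eta$ a small enough constant multiple of $\epsilon^3$ that $CT\eta^2\le\epsilon$. By induction and confinement, every run has loss at most $\mathcal L(0)+\epsilon$ and stays in the ball.

Since $\mathcal L\ge0$ and $\mathcal L(0)\le1$, the average of $\|\nabla\mathcal L(\theta(t))\|^2$ over $t<T$ is at most $\epsilon^2/10$. A uniformly random stopping time therefore gives an $\epsilon$-trained point with probability at least $0.9$.

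For $\rho=|\Theta\rangle\langle\Theta|$ we have $\theta_i=\rho_{i0}/\rho_{00}$ and $\rho_{00}\ge1/2$. So $R=\mathrm{poly}(r,1/\epsilon)$ copies determine the first $r$ coordinates to accuracy $\epsilon$ with probability $0.9$. Requesting trace distance $0.1$ in Theorem I.1 leaves success probability at least $0.7$. ∎

## III. Hardness of training

In this section "poly" means bounded by a fixed polynomial in $\lambda$, and $\lambda$ is sufficiently large.

### A. Two hard problems

**Fact III.1** (Ref. [15], Construction 27, Theorem 29 and Section 6). *There is a distribution on injective maps $P:x\mapsto(y,u)$ between bit strings of polynomial length with the following properties.*

*Each non-empty set $S_y=\{u:(y,u)\in\operatorname{im}P\}$ is a coset of a non-zero binary subspace $V_y$. An oracle evaluates $P$, inverts it (rejecting strings outside the image), and tests membership in $V_y^\perp$. Call $((y,u),(y,u'))$ a collision if $u,u'\in S_y$ are distinct. A quantum algorithm making $Q$ queries finds a collision with probability at most $\mathrm{poly}(\lambda,Q)\,2^{-\Omega(\lambda)}$.*

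*Under the assumptions of Theorem I.3(b), one can efficiently sample classical circuits for such an oracle so that efficient quantum algorithms, given the circuits, find a collision with negligible probability.*

The second problem is End-of-the-Line. Its input consists of successor and predecessor functions on $\lambda$-bit strings, describing directed paths, and one source. The task is to find another endpoint. It is PPAD-complete, and the two-dimensional Sperner problem reduces to it by a black-box reduction [21]. By Theorem 8 of Ref. [18], it therefore needs $2^{\Omega(\lambda)}$ quantum queries.

**Fact III.2** (Ref. [17], Theorem 3 and Lemma 1, following Ref. [16]). *There is a constant $\epsilon_0>0$ such that each End-of-the-Line instance defines a map $f:[-1,1]^k\to[-1,1]^k$, with $k=2\lambda+2$, that is $O(1)$-Lipschitz in the maximum norm. Given black-box access to the instance, one can evaluate $f$ in polynomial time, and one can compute a solution in polynomial time from any $\xi$ with $\|f(\xi)-\xi\|_\infty\le\epsilon_0$.*

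### B. From programs to quartic losses

A *program* computes vectors $z_1,\dots,z_\ell$ of dimension $2^{\rm poly}$ by gates $z_s=g_s(z_1,\dots,z_{s-1})$, where $\ell=\mathrm{poly}$. The allowed gates are:

- the scalar constant $1$;
- $Mz_i+M'z_j$, where $M,M'$ are real matrices with bounded entries and $O(1)$ non-zero entries in each row and column, computable with polynomial time and queries;
- the tensor product $z_i\otimes z_j$;
- the contraction $(z_i^\dagger\otimes I)z_j$.

A *$\delta$-faulty execution* is any sequence with $\|z_s-g_s(z)\|\le\delta$ for all $s$. The program is *$\delta$-bounded* if all vectors in all such executions have norm at most $2$. The same bound then holds for initial segments, since they can be continued without faults.

**Lemma III.3.** *For a $\delta$-bounded program with $\delta=1/\mathrm{poly}$, one can efficiently construct an $\epsilon$-confined loss (1) with $q=2$, $\epsilon=1/\mathrm{poly}$ and poly-sparse $A$, such that every $\epsilon$-trained point contains a $\delta$-faulty execution, divided by a known factor $\rho=\mathrm{poly}$. One may require $\rho\epsilon\le\delta$. Each query to $A$ takes polynomially many queries to the gates.*

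*Proof.* We build a clock that switches on the gates in order and has no stationary point before it finishes. Choose inverse polynomials $c\ll\delta^2$ and then $\beta\ll c$, followed by sufficiently large polynomials $J$ and then $\Lambda$.

*The clock.* Take disjoint closed intervals $I_1<\dots<I_\ell$ in $[0.6\pi,0.7\pi]$. Let $\sigma_s$ be an even, $2\pi$-periodic function with values in $[0,1]$. On $[0,\pi]$, let it equal $0$ before $I_s$ and $1$ after $I_s$. These choices can be made with the first three derivatives continuous and bounded by $\mathrm{poly}(\ell)$. The Fourier coefficients then satisfy $|\hat\sigma_{sj}|\le\mathrm{poly}(\ell)/|j|^3$ for $j\ne0$.

Introduce complex weights $\omega_j$ for $0<|j|\le J$, put $\omega_0=1$, and let $\tilde\sigma_s=\sum_{|j|\le J}\hat\sigma_{sj}\omega_j$. With further weights $z_s$ and $v_s$, define
$$
\begin{aligned}
\mathcal L={}&\sum_s\|v_s-g_s(z)\|^2+\sum_s\|z_s-\tilde\sigma_sv_s\|^2+c\,|1+\omega_1|^2\\
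&+\Lambda\Big[(|\omega_1|^2-1)^2+\sum_{-J<j\le J}|\omega_j-\omega_1\omega_{j-1}|^2\Big].
\end{aligned}\tag{III.1}
$$
The starting point is $z=0$, $v_s=g_s(0)$, $\omega_j=i^j$. Since $\sigma_s(\pi/2)=0$, its loss is at most $2c+\beta$.

*Points of small loss are bounded.* Suppose $\mathcal L\le2c+2\beta\le2.1c$, and let $\tau\in(-\pi,\pi]$ be the argument of $\omega_1$. The last bracket gives $|\omega_j-e^{ij\tau}|=O(J/\sqrt\Lambda)$. By the choice of $J$ and $\Lambda$,
$$
|\tilde\sigma_s-\sigma_s(\tau)|\le\beta,\qquad\Big|\sum_{|j|\le J}ij\,\hat\sigma_{sj}\omega_j-\sigma_s'(\tau)\Big|\le\beta . \tag{III.2}
$$
These bounds tolerate inverse-polynomial rounding of the Fourier coefficients. The third term of (III.1) forces $\cos\tau\le0.1$, and hence $|\tau|\ge0.4\pi$.

Let $s_*$ be the first index with $\sigma_{s}(\tau)<1$, or $\ell+1$ if there is none. Then $\sigma_s(\tau)=0$ for $s>s_*$, and $\sigma_s'(\tau)=0$ for $s\ne s_*$. Every residual in the first two sums has norm $O(\sqrt c)$.

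For $s<s_*$, induction and $\delta$-boundedness give $\|v_s\|=O(1)$ and
$$
\|z_s-g_s(z)\|=O(\sqrt c+\beta)\le\delta . \tag{III.3}
$$
It follows that $v_{s_*}$ and $z_{s_*}$ have norm $O(1)$. For $s>s_*$, induction gives $\|v_s\|=O(1)$ and $\|z_s\|=O(\sqrt c+\beta)\le1$. The whole point thus has norm $O(\sqrt{\ell+J})$.

*The clock cannot stop early.* Suppose $s_*\le\ell$. Then $0.4\pi\le|\tau|\le0.7\pi$. Differentiate $\mathcal L$ in the direction
$$
\dot\omega_j=ij\,\omega_j,\qquad\dot z_s=\sigma'_s(\tau)v_s,\qquad\dot v_s=Dg_s(z)[\dot z],
$$
where $Dg_s$ is the real differential.

The first sum has derivative zero. So does the last bracket, because each of its residuals changes only by a phase. The derivative of a residual in the second sum is
$$
(\sigma_s'(\tau)-\dot{\tilde\sigma}_s)v_s-\tilde\sigma_s\dot v_s .
$$
Only $\dot z_{s_*}$ can be non-zero, so $\dot v_s=0$ unless $s>s_*$, in which case $|\tilde\sigma_s|\le\beta$. By (III.2), the second sum has derivative at most $\beta\,\mathrm{poly}(\ell)$ in absolute value.

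The third term has derivative $-2c|\omega_1|\sin\tau$, of absolute value at least $1.5c$. The direction has norm $\mathrm{poly}(\ell,J)$, so $\|\nabla\mathcal L\|\ge c/\mathrm{poly}(\ell,J)$. Any point of small loss with a smaller gradient therefore has $s_*=\ell+1$, and (III.3) holds for every $s$.

*The form of the loss.* For a contraction gate,
$$
\|v-(x^\dagger\otimes I)x'\|^2=\|v\|^2-2\operatorname{Re}\langle x\otimes v,x'\rangle+\langle x\otimes x',\mathrm{SWAP}\,(x\otimes x')\rangle ,
$$
where SWAP exchanges the register of $x$ with the first factor of $x'$. Expanding the other terms directly shows that (III.1) has the form (1) with $q=2$ and a poly-sparse matrix, apart from normalization.

The starting point has polynomially many non-zero entries, so moving it to the origin preserves polynomial sparsity. Divide the weights by a large polynomial $\rho$. Divide the loss by a polynomial large enough that sparse access gives a block-encoding of $A$. Finally, take $\epsilon$ sufficiently small.

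For real weights, take $z$ and $v$ real, represent each $\omega_j$ by two real weights, and replace $\tilde\sigma_s$ by its real part. The proof is unchanged. ∎

### C. Narrowing a superposition in the presence of faults

We first fix the program, and afterwards choose $\delta$ to be a sufficiently small inverse polynomial. The sign $\approx$ means equality up to $\mathrm{poly}\cdot\delta$, with a polynomial independent of $\delta$. Exponentially small errors, including the rounding of real constants, are absorbed in it. We need three tools.

**A choice of direction.** Let $\operatorname{clip}$ be the nearest-point projection onto $[-1,1]^k$. For $m\in\mathbb R^k$, put
$$
\xi=100\sqrt k\,m,\qquad v=\xi-f(\operatorname{clip}\xi),\qquad w(m)=\frac{v}{\max(\|v\|,\epsilon_0/2)} .
$$
The map $w$ has a polynomial Lipschitz constant, and
$$
\|w(m)\|\le1,\qquad\langle w(m),m\rangle\ge-0.01 . \tag{III.4}
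$$
The second bound is clear if $\|m\|\le0.01$. Otherwise $\|\xi\|\ge\sqrt k\ge\|f(\operatorname{clip}\xi)\|$, so $\langle v,\xi\rangle\ge0$.

Call $m$ *singular* if $\|w(m)\|<1$. In that case
$$
\|\operatorname{clip}\xi-f(\operatorname{clip}\xi)\|\le\|v\|<\epsilon_0/2 .
$$
By Fact III.2, any $m'\approx m$ then solves the End-of-the-Line instance.

**Random features.** Let $b\ge\lambda$ bound the bit length of a collision. A *label* is a string padded to $b$ bits. Put $T=7(b+1)$ and $K=\lceil Ck\log k\rceil$, with $C$ large. Choose independent functions
$$
\phi_0,\dots,\phi_{T-1}:\{0,1\}^b\to\{\pm1\}^k ,
$$
each with uniform, $K$-wise independent values. Random polynomials over a finite field give efficient such functions.

Call the features *good* if, for all unit vectors $w_0,\dots,w_{T-1}$, fewer than $K$ labels $y$ satisfy $\langle w_t,\phi_t(y)\rangle\ge-0.1$ for every $t$.

**Lemma III.4.** *The features are good with probability at least $1-2^{-K}$.*

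*Proof.* For a fixed unit vector $w$, the variable $\langle w,\phi_t(y)\rangle$ is symmetric, with second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, it is below $-0.2$ with probability at least $0.96^2/6>0.15$.

The unit sphere has a $0.1/\sqrt k$-net of size at most $(30\sqrt k)^k$. Fix $K$ labels and one value of $t$. The probability that some unit $w_t$ admits all these labels is at most $(30\sqrt k)^k\,0.85^K\le0.9^K$. Independence in $t$ and a union bound over the sets of labels give failure probability at most $2^{bK}0.9^{KT}\le2^{-K}$. ∎

**Normalization.** Let $\operatorname{norm}(x)$ consist of $\lambda$ iterations of
$$
x\mapsto\tfrac12\big(3x-\langle x,x\rangle x\big).
$$
The exact map preserves the direction and sends the length $r$ to $r(3-r^2)/2$. This function maps $[0,1.1]$ into $[0,1]$. It multiplies $r\le1/2$ by at least $11/8$, and on $[1/2,1.1]$ it multiplies $|1-r|$ by at most $5/8$.

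A faulty iteration adds an error $O(\delta)$. For $\|x\|\le1.1$, the output therefore has length at most $1+O(\delta)$. If also $\|x\|\ge1/\mathrm{poly}$, the length never falls below $\min(\|x\|,1/2)$, so each fault turns the direction by at most $\mathrm{poly}\cdot\delta$. In that case
$$
\operatorname{norm}(x)\approx x/\|x\|,\qquad\|\operatorname{norm}(x)\|=1\pm O(\delta). \tag{III.5}
$$

**The sieve.** Suppose that every basis vector carries an efficiently computable label. Let $\Pi$ be an orthogonal projector that commutes with all functions of the label and is a product of polynomially many linear gates of norm at most one. Put $a_t=0.05(1+t/T)$, and let $B=\mathrm{poly}$ be a batch size.

On input $x$, the sieve sets $x_0=\operatorname{norm}(\Pi x)$. For $0\le t<T$, it does the following.

1. Record the $k$ scalars $\langle x_t,\phi_{t,i}\,x_t\rangle$, where the $i$th component of $\phi_t$ acts diagonally through the label.
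2. Form $X_t=x_0^{\otimes B}\otimes\dots\otimes x_t^{\otimes B}$.
3. Set $x_t'=\Pi\,(X_t^\dagger\otimes I)\,D_t\,(X_t\otimes x_t)$ and $x_{t+1}=\operatorname{norm}(x_t')$.

Here $D_t$ is diagonal with entries $0$ and $1$. A basis vector of $X_t\otimes x_t$ specifies one batch of $B$ labels for each $s\le t$, and one more label $y$. Let $\hat m_s$ be the average of $\phi_s$ over batch $s$. The entry of $D_t$ is $1$ if
$$
\langle w(\hat m_s),\phi_s(y)\rangle\ge-\tfrac12(a_t+a_{t+1})\quad\text{for all }s\le t, \tag{III.6}
$$
with the left side evaluated to accuracy $2^{-\lambda}$.

Every round repeats all earlier tests, so that faults cannot restore discarded labels. The thresholds relax slightly in each round, so that the repeated tests do not remove labels that have survived.

**Lemma III.5.** *Let $\|x\|\le1.01$. In every $\delta$-faulty execution of the sieve, all vectors have norm at most $2$, and $\|x_T\|\le1+O(\delta)$. If also the features are good and $\|\Pi x\|\ge1/K$, then at least one of the following holds.*

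*(i) The vector recorded in some round is $\approx$ a singular point.*

*(ii) The output $x_T$ is within $\sqrt\delta$ of a unit vector in the range of $\Pi$ that involves fewer than $K$ labels.*

*Proof.* By induction, each $x_t$ has length at most $1+O(\delta)$. The vectors in steps 1–3 before normalization then have length at most $1+\mathrm{poly}\cdot\delta$. This proves the norm bounds.

Now suppose $\|\Pi x\|\ge1/K$. Let $\mu_t$ be the distribution of the label in the state $x_t/\|x_t\|$, and define
$$
m_t=\mathbb E_{\mu_t}\phi_t,\qquad w_t=w(m_t),\qquad Y_t=\{y:\langle w_s,\phi_s(y)\rangle\ge-a_t\text{ for all }s<t\}.
$$
We show by induction that $\|x_t\|=1\pm O(\delta)$, and that $x_t$ is within $\sqrt\delta$ of a unit vector in the range of $\Pi$ with labels in $Y_t$. For $t=0$ this follows from (III.5).

Assume the claim up to $t$. Let $\alpha(y)$ be the probability that test (III.6) accepts $y$ when the batches are sampled independently from $\mu_0,\dots,\mu_t$. Since all the $x_s$ have length $1\pm O(\delta)$,
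$$
x_t'\approx\Pi\,\alpha\,x_t .
$$

By Hoeffding's inequality and the Lipschitz bound, a polynomial $B$ ensures that $\sqrt k\,\|w(\hat m_s)-w_s\|\le0.02/T$ for all $s\le t$, except with probability $2^{-\lambda}$. Half the gap between $a_t$ and $a_{t+1}$ is $0.025/T$. Consequently,
$$
\alpha\le2^{-\lambda}\text{ outside }Y_{t+1},\qquad\alpha\ge\tfrac12\text{ on }Y_t\cap Z,
$$
where $Z=\{y:\langle w_t,\phi_t(y)\rangle\ge-0.05\}$.

Under $\mu_t$, the variable $\langle w_t,\phi_t(y)\rangle$ is at most $\sqrt k$, and by (III.4) its mean is at least $-0.01$. Hence
$$
\mu_t(Z)\ge\frac{0.04}{\sqrt k+0.05}\ge\frac1{30\sqrt k}.
$$
Also $\mu_t(Y_t)\ge1-2\delta$, so $\|\alpha x_t\|\ge1/(12k)$. As $\alpha$ commutes with $\Pi$, we have $\|(I-\Pi)\alpha x_t\|\le\sqrt\delta$. Thus $\|x_t'\|\ge1/(20k)$.

On the other hand,
$$
x_t'\approx\Pi\,\mathbf 1_{Y_{t+1}}\alpha\,x_t ,
$$
and the right side lies exactly in the range of $\Pi$, with labels in $Y_{t+1}$. This estimate uses only the lengths of the earlier vectors, so its error does not accumulate from round to round. By (III.5), $x_{t+1}$ is within $\mathrm{poly}\cdot\delta\le\sqrt\delta$ of a unit vector in that subspace. This completes the induction.

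The vector recorded in round $t$ is $\approx m_t$. If no $m_t$ is singular, all the $w_t$ are unit vectors. Since $a_T=0.1$ and the features are good, we then have $|Y_T|<K$. ∎

### D. Proof of Theorem I.3

Let $|S_y\rangle$ be the uniform superposition over a non-empty $S_y$, and put
$$
\Pi=\sum_y|y\rangle\langle y|\otimes|S_y\rangle\langle S_y| .
$$
To apply $\Pi$, first project onto $u\in S_y$. Then apply Hadamard gates to $u$, project onto $V_y^\perp$, and apply the Hadamard gates again. These last three operations average over translations by $V_y$. All the factors are allowed linear gates.

Let $\Pi'$ be the diagonal projector onto collisions. Consider the following program.

1. Prepare the uniform superposition over $\operatorname{im}P$, using Hadamard gates and the sparse isometry $|x\rangle\mapsto|P(x)\rangle$. It lies in the range of $\Pi$.
2. Apply the sieve with projector $\Pi$ and label $y$. Call the output $\psi$.
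3. Apply the sieve to $\psi\otimes\psi$, with projector $\Pi'$ and the whole basis string as the label. Call the output $\psi'$.
4. Regard strings $e$ as integers. For each of the first $Kb$ primes $p$, each residue $j$ and each $i\le b$, compute
$$
o_{p,j,i}=\sum_{e\equiv j\ (\mathrm{mod}\ p)}(-1)^{e_i}|\psi'_e|^2 .
$$

The outputs are the $o_{p,j,i}$ and the scalars recorded by both sieves. There are polynomially many of them. By Lemma III.5, the program is $\delta$-bounded for every choice of features.

**Claim.** *If the features are good, the outputs of any $\delta$-faulty execution, known to accuracy $\delta$, efficiently yield a collision or a solution of End-of-the-Line.*

If case (i) of Lemma III.5 holds for the first sieve, we obtain a solution. Otherwise $\psi$ is within $\sqrt\delta$ of a unit vector $\sum_y\gamma_y|y\rangle|S_y\rangle$ with fewer than $K$ terms. The tensor square of this vector has weight
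$$
\sum_y|\gamma_y|^4\big(1-|S_y|^{-1}\big)\ge\frac1{2K}
$$
on collisions. Hence $\|\Pi'(\psi\otimes\psi)\|\ge2/K$, and the lemma applies to the second sieve.

Case (i) again gives a solution. In case (ii), $\psi'$ is within $\sqrt\delta$ of a unit vector supported on fewer than $K$ collisions. One of them, $e^*$, has weight at least $1/K$. Its difference from each of the others has fewer than $b$ prime factors, so one of the listed primes $p$ divides none of these differences. For $j=e^*\bmod p$,
$$
(-1)^{e_i^*}\operatorname{Re}o_{p,j,i}\ge1/K-O(\sqrt\delta)\quad\text{for all }i.
$$
The signs therefore spell out $e^*$. We test the candidates from all pairs $(p,j)$ and all recorded vectors. This proves the claim.

Apply Lemma III.3 to this program, and list its outputs first among the weights. Suppose an algorithm solves the resulting training problem with $Q$ queries. Fix any End-of-the-Line instance, and sample the coset oracle and the features. With $(Q+1)\cdot\mathrm{poly}$ queries, we obtain a collision or a solution with probability at least $2/3-2^{-K}$.

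If $Q\le2^{c\lambda}$ for a sufficiently small constant $c>0$, Fact III.1 makes the probability of a collision $o(1)$. The procedure then solves *every* End-of-the-Line instance with probability at least $1/2$. It can sample the coset oracle itself, which costs no queries to the instance. Solutions can be verified, so the success probability can be amplified. The lower bound for End-of-the-Line now gives $Q\ge2^{\Omega(\lambda)}$, proving (a).

For (b), use the sampled circuits of Fact III.1 and the circuits of the End-of-the-Line instance. All steps of the reduction take polynomial time. Treating the instance as advice, collision resistance again makes the first outcome negligible. End-of-the-Line, and hence all of PPAD, is then solvable in quantum polynomial time. ∎
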